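# Reasoning over Hidden Ontologies beyond Modular Reuse: Import-by-Query with First-Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An import-by-query algorithm decides whether a visible knowledge base $\mathcal{K}_v$ is consistent with a hidden one $\mathcal{K}_h$ by asking an oracle yes/no questions over a public signature. The known algorithms use concept or ABox queries, and they need $\mathcal{K}_v$ to be modular and $\mathcal{K}_h$ to contain neither nominals nor data. We remove these requirements by letting the oracle accept suitable first-order sentences over the public signature. Given an upper bound on the size of $\mathcal{K}_h$, one query decides the problem for arbitrary $\mathcal{ALCHOIQ}$ knowledge bases, which may share concepts, roles, and individuals. Without such a bound, a logic between $\mathcal{ALC}$ and $\mathcal{ALCHOIQ}$ has an algorithm for all inputs if and only if it lacks inverse roles or lacks cardinality restrictions. In both settings the oracle's answers are computable. The queries are large: with numbers in unary their quantifier rank is doubly exponential, which is optimal for $\mathcal{ALCHOIQ}$. If $\mathcal{K}_v$ is HT-safe, ABox queries suffice in both settings. This answers questions of Cuenca Grau and Motik about nominals and exported data.

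## 1. Introduction

The owner of an ontology may want others to build on it without being able to read it. To support this, Cuenca Grau, Motik, and Kazakov (2009) introduced *import-by-query*. The owner of a hidden ontology $\mathcal{K}_h$ announces a public signature $\Gamma$ and runs an oracle that answers questions phrased in $\Gamma$. A customer who holds an ontology $\mathcal{K}_v$ must decide from these answers whether $\mathcal{K}_v \cup \mathcal{K}_h$ is satisfiable.

Cuenca Grau and Motik (2012), whom we cite as CM, studied this problem for concept and ABox oracles. Their most general algorithm handles $\mathcal{ALCHIQ}$ under three conditions.

- The visible TBox is *modular*: it places no constraint on the public symbols.
- The visible ontology is *HT-safe* and *acyclic*, which limits its use of public roles.
- The hidden ontology is a TBox without nominals.

They support these conditions with impossibility theorems, and they leave open how to handle nominals (their Section 4.1) and how to export data selectively (their Section 8). Ordinary importing in OWL needs no such conditions. We ask whether an oracle that speaks only about $\Gamma$ can offer the same freedom.

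Craig's (1957) theorem suggests a way, since every inconsistency between $\mathcal{K}_v$ and $\mathcal{K}_h$ is witnessed by a first-order sentence over $\Gamma$. Three obstacles remain. The customer must find the sentence without seeing $\mathcal{K}_h$. The customer must know when to stop looking. Most importantly, the owner must be able to answer: first-order queries are undecidable in general, and with nominals the witness need not be expressible in the description logic itself. We determine when all three obstacles can be overcome.

Our contributions are as follows.

1. For arbitrary $\mathcal{ALCHOIQ}$ inputs, one query suffices if the customer knows an upper bound on the size of $\mathcal{K}_h$. The oracle's answer is computable, whether or not the bound is correct.

2. With such a bound, any number of hidden $\mathcal{ALCHOIQ}$ knowledge bases can be combined. The customer's query can also be made to depend only on the bound and on the public consequences of $\mathcal{K}_v$.

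3. For arbitrary $\mathcal{ALCHOI}$ inputs and arbitrary $\mathcal{ALCHOQ}$ inputs, no bound is needed, and the answers are again computable. For $\mathcal{ALCIQ}$, no algorithm exists without a bound, even if all first-order queries are allowed.

4. In two cases standard reasoning services suffice. If $\mathcal{K}_v$ is HT-safe, ABox oracles can replace first-order oracles in the positive results of items 1 and 3, at the cost of more queries. For concept satisfiability over arbitrary $\mathcal{ALCI}$ TBoxes, a concept oracle with the universal role is enough.

5. The doubly exponential quantifier rank of our queries is optimal for $\mathcal{ALCHOIQ}$.

These results are consistent with the impossibility theorems of CM because each of ours uses a stronger oracle, a size bound, or a logic with the finite model property. Our general algorithms show what is possible in principle, and we do not claim that they are practical.

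## 2. Preliminaries

In this section we fix our notation and state the known results that we use.

### 2.1 Description Logics

We use the standard syntax and semantics of $\mathcal{ALCHOIQ}$, without the unique name assumption. Unlike CM, we write nominals as $\{a\}$ and include individuals in signatures. Signatures are finite. We read $\exists R.C$ as ${\geq}1\,R.C$. The size $|\mathcal{K}|$ is the number of symbols in $\mathcal{K}$, with numbers in unary. The *logics between $\mathcal{ALC}$ and $\mathcal{ALCHOIQ}$* are the sixteen obtained by adding any of $\mathcal{H}$, $\mathcal{O}$, $\mathcal{I}$, and $\mathcal{Q}$ to $\mathcal{ALC}$.

A *$\Gamma$-structure* interprets exactly the symbols in $\Gamma$, and $I|_\Gamma$ is the *reduct* of $I$ to $\Gamma$. An element is *named* if it interprets an individual. Substructures are induced and contain all named elements. The *graph* of a structure joins two distinct elements if some role relates them. We call $y$ an *$R$-neighbor* of $x$ if $\langle x,y\rangle$ belongs to the possibly inverse role $R$.

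A knowledge base $\mathcal{K}$ is *normal* if it mentions at least one individual and consists of

- a *quantifier-free part* $\mathcal{K}^0$, made of role inclusions, concept inclusions, and assertions in which all concepts are Boolean combinations of atomic concepts and nominals; and
- *definitions* $A \equiv {\geq}n\,R.B$, where $A$ and $B$ are atomic and $n \geq 1$.

Naming subconcepts by fresh symbols, and adding $\top(a)$ for a fresh $a$ if necessary, makes any knowledge base normal. This has linear cost and preserves the logic and the $\Gamma$-reducts of models. We thus assume that knowledge bases are normal, except when displaying examples.

Let $d(\mathcal{K}) \leq |\mathcal{K}|$ be the sum of the numbers $n$ over all definitions. A definition *holds at* $x$ if $x$ belongs to both of its sides or to neither. Its *witnesses for* $x$ are the $R$-neighbors of $x$ in $B$. Note that $\mathcal{K}^0$ is preserved under substructures.

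### 2.2 Results from First-Order Logic

First-order logic includes equality. *Rank* means quantifier rank, and $M \equiv_q M'$ means that $M$ and $M'$ satisfy the same sentences of rank at most $q$. The *$r$-ball* of $x$ is the structure induced by the elements within distance $r$ of $x$, with $x$ distinguished.

**F1.** Each satisfiable $\mathcal{ALCHOI}$ or $\mathcal{ALCHOQ}$ knowledge base of size at most $m$ has a model with at most $(m+1)2^m$ elements.

This follows by standard filtration. Group the elements of a model by their atomic concepts and names. For $\mathcal{ALCHOI}$, merge each group. For $\mathcal{ALCHOQ}$, keep up to $m+1$ elements per group. Each kept element retains its edges to named elements, has its edges to the other witnesses it needs redirected injectively within their groups, and loses its remaining outgoing edges.

**F2.** Satisfiability is decidable for $C^2$, the two-variable logic with counting quantifiers and constants (Grädel, Otto, & Rosen, 1997). Each $\mathcal{ALCHOIQ}$ knowledge base translates into $C^2$.

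**F3.** Given a sentence over unary and binary predicates and constants, and a number $w$, it is decidable whether the sentence has a countable model whose graph becomes a forest after at most $w$ elements are deleted. This is a standard consequence of Rabin's (1969) theorem.

**F4.** From $q$ and $D$ one can compute a threshold $t$ with the following property. Let $M$ and $M'$ be possibly infinite relational structures of degree at most $D$. If each isomorphism type of $3^q$-balls occurs equally often in both, or at least $t$ times in both, then $M \equiv_q M'$ (Hanf's theorem; see Ebbinghaus & Flum, 1995).

**F5.** From $\Gamma$ and $q$ one can compute finitely many *Hintikka sentences* of rank $q$ such that each $\Gamma$-structure satisfies one of them, and any two structures satisfying the same one are $\equiv_q$-equivalent (Ebbinghaus & Flum, 1995).

## 3. The Framework with First-Order Oracles

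We start with an example, writing public symbols in bold. A hidden knowledge base describes treatments and contains a confidential record:

$$\mathbf{VSD} \sqsubseteq \exists \mathsf{treatment}.\mathbf{Bypass}, \qquad \mathbf{Bypass} \sqsubseteq \exists \mathbf{site}.\{\mathbf{clinic}\}, \qquad \mathbf{VSD}(\mathsf{case17}).$$

A regulator's knowledge base contains $\mathbf{Bypass} \sqsubseteq \forall \mathbf{site}.\mathit{Licensed}$ and $\neg\mathit{Licensed}(\mathbf{clinic})$. The union is unsatisfiable, and it lies outside the scope of CM because it involves a nominal and hidden data. The regulator can detect the conflict by asking whether the hidden knowledge base is consistent with

$$\neg\exists x\,(\mathbf{Bypass}(x) \wedge \mathbf{site}(x,\mathbf{clinic})).$$

Neither party has to mention a private symbol. We now formalize such questions.

**Definition 1.** *An* input *is a triple $\langle \Gamma, \mathcal{K}_v, \mathcal{K}_h\rangle$ of a signature and two knowledge bases with $\mathsf{sig}(\mathcal{K}_v) \cap \mathsf{sig}(\mathcal{K}_h) \subseteq \Gamma$. It is a $\mathcal{DL}$-input if both knowledge bases are in the logic $\mathcal{DL}$. The* first-order oracle *$\Omega_{\mathcal{K}_h,\Gamma}$ takes a sentence $\varphi$ over $\Gamma$ and accepts it if and only if $\mathcal{K}_h \cup \{\varphi\}$ is satisfiable.*

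The individuals of $\mathcal{K}_h$ in $\Gamma$ are exported, and the others remain private. Concept and ABox queries are special cases, with fresh individuals read as existential variables. As in CM, a query may not use predicates outside $\Gamma$, so the customer cannot simply submit $\mathcal{K}_v$.

**Definition 2.** *An* import-by-query algorithm *for a class of inputs is an oracle Turing machine that receives $\Gamma$ and $\mathcal{K}_v$ and has access to $\Omega_{\mathcal{K}_h,\Gamma}$. On each input in the class, all its runs are finite, and some run accepts if and only if $\mathcal{K}_v \cup \mathcal{K}_h$ is satisfiable. A* size-aware *algorithm also receives a number $n \geq |\mathcal{K}_h|$.*

*An algorithm for $\mathcal{DL}$-inputs is* implementable *if one procedure decides the satisfiability of $\mathcal{K} \cup \{\varphi\}$ for every $\mathcal{DL}$-knowledge base $\mathcal{K}$ and every sentence $\varphi$ that the algorithm asks on any input.*

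Our algorithms are deterministic, while our negative results also cover nondeterministic ones. For the latter we use Proposition 1 of CM: an algorithm behaves identically on two hidden knowledge bases whose oracles agree on all queries asked for the first. By König's lemma, there are finitely many such queries.

The following theorem collects Theorems 2, 4, and 6.

**Theorem 1.** *Let $\mathcal{DL}$ be a logic between $\mathcal{ALC}$ and $\mathcal{ALCHOIQ}$, and consider the class of all $\mathcal{DL}$-inputs with first-order oracles.*

1. *An implementable size-aware algorithm exists that asks one query.*
2. *An algorithm without a size bound exists if and only if $\mathcal{DL}$ lacks $\mathcal{I}$ or lacks $\mathcal{Q}$. In that case an implementable one exists.*

## 4. Limitations of First-Order Oracles

We first show that inverse roles and counting together defeat all first-order oracles when no size bound is known. We reuse the visible knowledge base from Theorem 9 of CM, which concerns ABox oracles. First-order queries could detect an infinite path by comparing the numbers of first and last elements of paths. Our hidden TBox prevents this by supplying infinitely many last elements.

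**Theorem 2.** *Let $\Gamma = \{B,R\}$ and $\mathcal{K}_v = \{A(a),\ B(a),\ A \sqsubseteq \exists R.A\}$. Without a size bound, no import-by-query algorithm based on first-order oracles exists for the inputs $\langle\Gamma,\mathcal{K}_v,\mathcal{T}_h\rangle$ where $\mathcal{T}_h$ is an $\mathcal{ALCIQ}$ TBox.*

*Proof.* Let $\mathcal{T}_h^1$ consist of the following axioms:

$$\top \sqsubseteq {\leq}1\,R.\top \sqcap {\leq}1\,R^-.\top \sqcap {\leq}1\,S^-.\top, \qquad B \sqsubseteq \forall R^-.\bot,$$

$$\top \sqsubseteq \exists U.(E \sqcap \forall S^-.\bot), \qquad E \sqsubseteq \exists S.E \sqcap \forall R.\bot \sqcap F, \qquad F \sqsubseteq \exists R^-.F.$$

In each model, the components of $R$ are directed paths and cycles, and $B$ holds only at first elements of paths. The axioms for $S$ and $U$ make $E$ infinite. Each element of $E$ is the last element of a path that is infinite backwards. We call such a path a *tail*; it contains no element of $B$. Infinitely many tails, together with one infinite path starting in $B$, yield a model of $\mathcal{K}_v \cup \mathcal{T}_h^1$.

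Assume that an algorithm exists, and let $q \geq 1$ bound the ranks of its queries for $\mathcal{T}_h^1$. Set $r = 3^q$ and $L = 2r+1$, and let

$$\mathcal{T}_h^2 = \mathcal{T}_h^1 \cup \{B \sqsubseteq \underbrace{\forall R.\cdots\forall R}_{L \text{ times}}.\bot\}.$$

Then $\mathcal{K}_v \cup \mathcal{T}_h^2$ is unsatisfiable. Each query rejected for $\mathcal{T}_h^1$ is rejected for $\mathcal{T}_h^2$.

Now let $I$ be a model of $\mathcal{T}_h^1$ and of a query $\varphi$ of rank at most $q$. Obtain $M$ from $I|_\Gamma$ by cutting each path that starts in $B$ and has more than $L$ elements down to its first $L$ elements. The tails survive, so reinterpreting $E$, $F$, $S$, and $U$ over countably many of them expands $M$ to a model of $\mathcal{T}_h^2$.

The first $r+1$ elements of a shortened path keep their $r$-balls. Before and after the cut, the ball of any later element is a path without $B$ that has $r$ elements before its center and at most $r$ after it. Each such ball occurs in every tail, and hence infinitely often in both structures. All other balls are unchanged. By F4, $M \models \varphi$.

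The two oracles thus agree on all queries asked, which is a contradiction. □

## 5. Import-by-Query Algorithms

In Section 5.1 we define sentences that approximate what a knowledge base says about $\Gamma$, and we bound the degree of approximation needed. Sections 5.2 and 5.3 turn these sentences into implementable algorithms with and without a size bound. Section 5.4 considers standard oracles.

### 5.1 The Expansion Game

A $\Gamma$-structure is compatible with $\mathcal{K}$ if the private symbols can be interpreted on it so as to satisfy $\mathcal{K}$. We approximate this second-order condition by a game in which the interpretation is revealed on demand. Such games go back to Svenonius (1965) and Vaught (1973).

**Definition 3.** *Let $\Sigma = \Gamma \cup \mathsf{sig}(\mathcal{K})$. A* position *is a pair $(P,E)$, where $P$ is a finite $\Sigma$-structure satisfying $\mathcal{K}^0$, and $E$ is a set of elements of $P$ at which all definitions of $\mathcal{K}$ hold in $P$. The position is* on *a $\Gamma$-structure $M$ if $P|_\Gamma$ is a substructure of $M$.*

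*In the game $G_k(\mathcal{K},M)$, Builder opens with a position $(P,\emptyset)$ on $M$ whose elements are all named. Then $k$ rounds follow. In a round starting from $(P,E)$, Challenger picks an element $x$ of $M$. Builder replies with a position $(P',E\cup\{x\})$ on $M$ such that $P$ is a substructure of $P'$ and $P'$ has at most $d(\mathcal{K})$ new elements besides $x$. Builder wins if she can make all her moves.*

**Lemma 1.** *Let $m \geq |\Gamma|+|\mathcal{K}|$.*

1. *If $M$ is the reduct of a model of $\mathcal{K}$, then Builder wins $G_k(\mathcal{K},M)$ for all $k$.*
2. *If Builder wins $G_k(\mathcal{K},M)$ and $M$ has at most $k$ elements, then $M$ is the reduct of a model of $\mathcal{K}$.*
3. *One can compute, in time $2^{\mathrm{poly}(m,k)}$, a $\Gamma$-sentence $W_k(\mathcal{K})$ of rank at most $(k+1)(m+2)$ that holds in $M$ if and only if Builder wins $G_k(\mathcal{K},M)$.*

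*Proof.* For the first claim, Builder plays substructures of the model. She answers $x$ by adding $x$ and $n$ witnesses for each definition $A \equiv {\geq}n\,R.B$ with $x$ in $A$. Definitions with $x$ outside $A$ hold because a substructure has no additional witnesses.

For the second claim, Challenger picks every element. The final position is then a model of $\mathcal{K}$.

For the third claim, use variables as the elements of positions. For a position $\pi$ with elements $\bar x$, let $\delta_\pi(\bar x)$ be the conjunction of all literals over $\Gamma$ and equality that are true in $\pi$. Define

$$W_0^\pi = \delta_\pi, \qquad W_{j+1}^\pi = \delta_\pi \wedge \forall y \bigvee_{(\pi',x)} \exists \bar z\,\big(y = x \wedge W_j^{\pi'}\big).$$

Here $\pi'$ ranges over the positions that extend $\pi$ as Definition 3 allows in reply to an old or new element $x$, and $\bar z$ lists the new elements. By induction, $W_j^\pi$ says that $\pi$ is on $M$ and Builder survives $j$ more rounds. Let $W_k(\mathcal{K})$ be the disjunction of $\exists\bar x\,W_k^\pi$ over all openings $\pi$.

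The opening adds at most $m$ to the rank, and each round adds at most $m+2$. Up to renaming, each disjunction has $2^{\mathrm{poly}(m,k)}$ members, and disjunctions are nested $k+1$ deep. □

Strategies for knowledge bases with disjoint private symbols can be combined.

**Lemma 2.** *Let any two of $\mathcal{K}_1,\dots,\mathcal{K}_\ell$ share only symbols in $\Gamma$, let $\mathcal{K}$ be their union, and let $m \geq |\Gamma|+\sum_i|\mathcal{K}_i|$. If Builder wins $G_{(k+1)(m+1)}(\mathcal{K}_i,M)$ for each $i$, then she wins $G_k(\mathcal{K},M)$.*

*Proof.* Builder plays the $\ell$ games on the side, and she maintains a finite set $X$ contained in all side positions. Her main position combines the restrictions of the side positions to $X$. These restrictions agree on $\Gamma$, and the $i$-th satisfies $\mathcal{K}_i^0$.

Initially, $X$ consists of the elements of the $\ell$ openings. She issues each of these at most $m$ elements as a challenge in every side game.

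When Challenger picks $x$, she issues $x$ in every side game. For each definition $A \equiv {\geq}n\,R.B$ of $\mathcal{K}$ with $x$ in $A$, she takes $n$ witnesses from a side game whose knowledge base contains that definition. She adds $x$ and these at most $d(\mathcal{K})$ witnesses to $X$, and issues the witnesses in every side game. This uses at most $m+1$ rounds of each side game.

From then on all definitions hold at $x$ in the main position, because the chosen witnesses stay in $X$ and restriction creates no others. □

The next theorem is the core of the paper. It shows that surviving doubly exponentially many rounds already guarantees a model. Let $f(m) = 2^{2^{8m}}$.

**Theorem 3.** *Let $\mathcal{K}$ be an $\mathcal{ALCHOIQ}$ knowledge base and $m \geq |\Gamma|+|\mathcal{K}|$. If Builder wins $G_{f(m)}(\mathcal{K},M)$ for some $M$, then $\mathcal{K}$ has a model with a set of at most $f(m)$ elements, including all named ones, whose deletion leaves a forest of degree at most $m+1$.*

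The proof is in Appendix A. Nominals, inverse roles, and counting can together bound the number of unnamed elements of some kind, so a position cannot simply be unraveled. Challenger therefore plays until each kind of edge target is either exhausted or very frequent. A gap in the frequencies then separates the elements that must remain unique from those that may be copied.

From now on, let

$$k_m = (f(m)+1)(m+1), \qquad q_m = (k_m+1)(m+2).$$

**Corollary 1.** *For an $\mathcal{ALCHOIQ}$-input with $m \geq |\Gamma|+|\mathcal{K}_v|+|\mathcal{K}_h|$ and for each $k \geq k_m$, the union $\mathcal{K}_v \cup \mathcal{K}_h$ is satisfiable if and only if $\mathcal{K}_h \cup \{W_k(\mathcal{K}_v)\}$ is.*

*Proof.* By Lemma 1, $\mathcal{K}_v \models W_k(\mathcal{K}_v)$. Conversely, on the reduct of a model of $\mathcal{K}_h \cup \{W_k(\mathcal{K}_v)\}$, Builder wins the $k_m$-round games for both knowledge bases. Lemma 2 and Theorem 3 then give a model of the union. □

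### 5.2 Import-by-Query in $\mathcal{ALCHOIQ}$

Corollary 1 yields a single query, but we do not know whether that query can be answered for every $\mathcal{ALCHOIQ}$ knowledge base. We therefore strengthen it. Let $\mathsf{Tree}_m$ be a $\Gamma$-sentence that says the following:

> There is a set of at most $f(m)$ elements, including those named in $\Gamma$, whose deletion leaves a graph of degree at most $m+1$ with no cycle of length at most $2\cdot 3^{q_m}+2$.

A short cycle is an edge whose ends are joined by a short path avoiding that edge. Expressing path lengths by repeated halving gives $\mathsf{Tree}_m$ rank $O(q_m)$ and length $2^{O(q_m)}$.

**Lemma 3.** *Given $m$, a $\Gamma$-sentence $\varphi$ of rank at most $q_m$, and an $\mathcal{ALCHOIQ}$ knowledge base $\mathcal{K}$ of any size, one can decide whether $\mathcal{K} \cup \{\mathsf{Tree}_m \wedge \varphi\}$ is satisfiable.*

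The proof, given in Appendix B, reduces the problem to $C^2$.

**Theorem 4.** *An implementable size-aware algorithm exists for all $\mathcal{ALCHOIQ}$-inputs. With $m = |\Gamma|+|\mathcal{K}_v|+n$, it asks one query, of rank $2^{2^{O(m)}}$, and it runs in time triply exponential in $m$.*

*Proof.* The algorithm asks $\mathsf{Tree}_m \wedge W_{k_m}(\mathcal{K}_v)$ and returns the answer.

If the query is accepted, the union is satisfiable by Corollary 1. If the union is satisfiable, then by Lemma 1 it has a model as described in Theorem 3. The reduct of that model satisfies $\mathsf{Tree}_m$, and it satisfies $W_{k_m}(\mathcal{K}_v)$ by Lemma 1. Hence the query is accepted.

The bounds follow from Lemma 1, and implementability follows from Lemma 3. □

Apart from the size bound, the customer learns only the answer it wanted. The syntax of the query, however, may tell the oracle's owner something about the private part of $\mathcal{K}_v$. We can avoid this by treating all knowledge bases as hidden.

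**Theorem 5.** *Let $\mathcal{K}_1,\dots,\mathcal{K}_\ell$ be $\mathcal{ALCHOIQ}$ knowledge bases, any two of which share only symbols in $\Gamma$, and let $m \geq |\Gamma|+\sum_i|\mathcal{K}_i|$. Their union is satisfiable if and only if, for some Hintikka sentence $\chi$ of rank $q_m$, all the oracles $\Omega_{\mathcal{K}_i,\Gamma}$ accept $\mathsf{Tree}_m \wedge \chi$.*

*Proof.* If the union is satisfiable, take a model as in Theorem 3 and let $\chi$ be the Hintikka sentence of its reduct.

Conversely, for each $i$ let $M_i$ be the reduct of a model of $\mathcal{K}_i \cup \{\chi\}$. Then $M_i \models W_{k_m}(\mathcal{K}_i)$. This sentence has rank at most $q_m$ and $M_i \equiv_{q_m} M_1$, so it holds in $M_1$. Lemma 2 and Theorem 3 now apply. □

By Lemma 3, all these queries can be answered. A customer can also compute the Hintikka sentences $\chi$ for which $\mathsf{Tree}_m \wedge \chi$ is consistent with $\mathcal{K}_v$, and then ask the conjunction of $\mathsf{Tree}_m$ with their disjunction. This single query depends only on $\Gamma$, $m$, and the first-order consequences of $\mathcal{K}_v$ over $\Gamma$. We claim no elementary time bound for this variant.

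### 5.3 Import-by-Query without a Size Bound

Without a size bound, the rejection of $\mathsf{Tree}_m \wedge W_k(\mathcal{K}_v)$ is inconclusive, because $m$ may be too small. The rejection of $W_k(\mathcal{K}_v)$ alone is conclusive. We show that the oracle can answer this query when inverse roles or counting are absent.

**Lemma 4.** *Let $\mathcal{K}$ and $\mathcal{K}'$ be both in $\mathcal{ALCHOI}$ or both in $\mathcal{ALCHOQ}$, and let $w$ be $|\mathcal{K}'|$ plus the rank of $W_k(\mathcal{K})$. If $\mathcal{K}' \cup \{W_k(\mathcal{K})\}$ is satisfiable, then it has a countable model whose graph becomes a forest after at most $w$ elements are deleted.*

*Proof.* Take a countable model $J$ and a winning strategy for Builder on $J|_\Gamma$. Let $S$ consist of the elements of her opening and the elements named in $\mathcal{K}'$, so $|S| \leq w$.

Let $V$ consist of $S$ and all nonempty finite words over $\triangle^J \setminus S$. Let $h$ map each word to its last letter and fix each element of $S$. For $u \in V$ and $x \in \triangle^J$, define

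$$u \cdot x = \begin{cases} x & \text{if } x \in S,\\ \text{the one-letter word } x & \text{if } x \notin S \text{ and } u \in S,\\ ux & \text{otherwise.}\end{cases}$$

In the case of $\mathcal{ALCHOQ}$, the *links* are the pairs $\langle u, u\cdot x\rangle$. In the case of $\mathcal{ALCHOI}$, they are these pairs and their reverses.

Let $P$ be any structure whose domain is contained in $\triangle^J$ and whose named elements lie in $S$. Its *lift* $P^*$ has domain $h^{-1}(\triangle^P)$ and the same named elements. Atomic concepts are pulled back along $h$. An atomic role contains $\langle u,v\rangle$ if this pair is a link and the role contains $\langle h(u),h(v)\rangle$ in $P$. For axioms of the logic at hand, the lift has three properties.

1. Quantifier-free axioms true in $P$ are true in $P^*$. Indeed, each element of $S$ is its own only preimage, all pairs in $S \times S$ are links, and links are symmetric when inverse roles are present.
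2. If $x_1,\dots,x_n$ are distinct witnesses of a definition for $h(u)$, then $u\cdot x_1,\dots,u\cdot x_n$ are distinct witnesses for $u$.
3. If $u$ has $n$ witnesses of $A \equiv {\geq}n\,R.B$, then so does $h(u)$. For $\mathcal{ALCHOI}$ this holds because $n=1$. For $\mathcal{ALCHOQ}$ it holds because $h$ is injective on the elements $u \cdot x$.

Thus $J^* \models \mathcal{K}'$, and deleting $S$ from $J^*$ leaves a forest. It remains to show that Builder wins on $J^*|_\Gamma$.

She keeps her opening and simulates her game on $J|_\Gamma$. Her position is always a finite substructure of the lift of the simulated one. When challenged with $u$, she issues $h(u)$ in the simulation. She then adds $u$, and adds $u \cdot x$ for each of the at most $d(\mathcal{K})$ witnesses $x$ that $h(u)$ needs. Lifting preserves the substructure relation, so by Properties 1–3 the move is legal. □

**Theorem 6.** *An implementable algorithm without a size bound exists for all $\mathcal{ALCHOI}$-inputs, and likewise for all $\mathcal{ALCHOQ}$-inputs. With $m = |\Gamma|+|\mathcal{K}_v|+|\mathcal{K}_h|$, it asks $O(m)$ queries and runs in time triply exponential in $m$.*

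*Proof.* Let $\mathsf{Size}_k$ say that there are at most $k$ elements. For $j = 1,2,\dots$ and $k = 2^{2^j}$, the algorithm does the following.

1. If the oracle rejects $W_k(\mathcal{K}_v)$, it returns "unsatisfiable."
2. If the oracle accepts $\mathsf{Size}_k \wedge W_k(\mathcal{K}_v)$, it returns "satisfiable."

The first answer is correct because $\mathcal{K}_v \models W_k(\mathcal{K}_v)$. In the second case, Lemma 1 shows that the reduct of some model of $\mathcal{K}_h$ is also the reduct of a model of $\mathcal{K}_v$. The private symbols are disjoint, so the two models combine.

For $j = 8m+1$ we have $k = f(m)^2 \geq k_m$. If the union is unsatisfiable, Step 1 then applies by Corollary 1. Otherwise Step 2 applies by F1 and Lemma 1. This gives termination and the bounds.

Queries of the first kind are decidable by Lemma 4 and F3. Queries of the second kind are decided by inspecting finitely many structures. □

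### 5.4 Algorithms Based on Standard Oracles

We now describe two cases in which an existing reasoner can serve as the oracle.

#### 5.4.1 ABox Oracles with Nominals and Data

**Definition 4.** *A knowledge base is* extensible *w.r.t. $\Gamma$ if, whenever $M$ is a substructure of $M'$ and $M$ is the $\Gamma$-reduct of one of its models, $M'$ is such a reduct as well.*

CM define HT-safety on the rules and the normalized ABox obtained by preprocessing a knowledge base. The preprocessing preserves the $\Gamma$-reducts of models.

**Proposition 1.** *A set of rules that is HT-safe w.r.t. $\Gamma$, together with a normalized ABox, is extensible w.r.t. $\Gamma$.*

*Proof.* We use two properties of HT-safe rules (CM, Definition 6 and Proposition 3). Each $\Gamma$-structure expands to a model of the rules in which certain *safe* concepts are empty. Moreover, whenever a rule body contains an atom with a public role, it also contains safe concept atoms for both variables of that atom.

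Let $I$ be a model with reduct $M$. Expand each element of $M'$ outside $M$, together with its loops, to a one-element model of the rules with empty safe concepts. Interpret the private symbols on $M'$ as in the union of $I$ and these pieces.

A public role atom in a body can be matched only inside $I$, and private roles never join different pieces. Since bodies are connected, each match lies in $I$ or in a single piece, where some head atom holds. Head atoms are atomic or of the form ${\geq}n\,R.A$ or ${\geq}n\,R.\neg A$, so they remain true in the larger structure. The ABox is unaffected. □

**Theorem 7.** *For inputs where $\mathcal{K}_v$ is extensible w.r.t. $\Gamma$, ABox satisfiability oracles admit a size-aware algorithm for $\mathcal{ALCHOIQ}$, and algorithms without a size bound for $\mathcal{ALCHOI}$ and for $\mathcal{ALCHOQ}$.*

*Proof.* The reduct of a finite structure $P$ is described by a connected ABox. This ABox has a fresh individual per element and lists all true literals over $\Gamma$ and equality. Call $P$ *accepted* if the oracle accepts this ABox, that is, if $P|_\Gamma$ embeds as a substructure in the reduct of a model of $\mathcal{K}_h$.

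A *chain* is a sequence $P_0,\dots,P_j$ of finite models of $\mathcal{K}_v^0$ in which all elements of $P_0$ are named and, for each $i<j$,

- $P_i$ is a substructure of $P_{i+1}$,
- $P_{i+1}$ has at most $d(\mathcal{K}_v)$ new elements per element of $P_i$, and
- all definitions of $\mathcal{K}_v$ hold in $P_{i+1}$ at the elements of $P_i$.

With elements numbered consecutively, chains form a computable, finitely branching tree. A chain is accepted if its last member is, and prefixes of accepted chains are accepted.

We claim that the union is satisfiable if and only if accepted chains of all lengths exist. A model of the union yields such chains as sequences of substructures. Conversely, König's lemma gives an infinite chain of accepted structures, whose union $I$ is a model of $\mathcal{K}_v$. By compactness, $I|_\Gamma$ embeds in the reduct of a model of $\mathcal{K}_h$. By extensibility, that model expands to a model of $\mathcal{K}_v$.

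Given $n$, there are finitely many hidden knowledge bases of size at most $n$, up to renaming of private symbols. Using F2, the size-aware algorithm finds those that are inconsistent with $\mathcal{K}_v$. For each of them it computes a length at which no chain is accepted. It then asks the real oracle about all chains of the largest of these lengths, and returns "satisfiable" if and only if one is accepted.

Without a bound, the algorithm interleaves two searches. One looks for a length at which no chain is accepted, which proves unsatisfiability. The other looks for an accepted finite model of $\mathcal{K}_v$, which proves satisfiability by extensibility. By the claim and F1, one of the searches succeeds. □

Thus, in these settings, HT-safety alone enables import-by-query with nominals and exported data. Acyclicity is not required.

#### 5.4.2 Concept Satisfiability Oracles for $\mathcal{ALCI}$

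Let $u$ be the universal role, which is available in OWL 2.

**Theorem 8.** *Consider inputs where $\mathcal{K}_v = \mathcal{T}_v \cup \{A_0(a)\}$ and $\mathcal{K}_h = \mathcal{T}_h$, for arbitrary $\mathcal{ALCI}$ TBoxes $\mathcal{T}_v$ and $\mathcal{T}_h$. An algorithm without a size bound exists whose queries are $\mathcal{ALCI}$ concepts over $\Gamma$ and $u$. With $m = |\Gamma|+|\mathcal{K}_v|+|\mathcal{K}_h|$, it asks at most $4m+2$ queries, each with $2^{O(m)}$ distinct subconcepts.*

*Proof.* A *type* for either knowledge base is a set of atomic concepts, taken from its signature and $\Gamma$, that satisfies its quantifier-free inclusions. Write $t \to_R t'$ if both of the following hold for that knowledge base:

- $B \in t'$ implies $A \in t$ for each definition $A \equiv \exists R.B$;
- $B \in t$ implies $A \in t'$ for each definition $A \equiv \exists R^-.B$.

For a visible type $t$, let $C_t^0$ be the conjunction of the literals over $\Gamma$ that are true in $t$. Let $C_t^{j+1}$ be the conjunction of

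- $C_t^j$;
- $\forall R.\bigsqcup\{C_{t'}^j \mid t \to_R t'\}$, for each public role $R$ and each inverse of one; and
- $\exists \hat R.\bigsqcup\{C_{t'}^j \mid t \to_R t',\ B \in t'\}$, for each visible definition $A \equiv \exists R.B$ with $A \in t$, where $\hat R = R$ if $R$ is public and $\hat R = u$ otherwise.

Let

$$N_j = \Big(\bigsqcup_{t \ni A_0} C_t^j\Big) \sqcap \forall u.\bigsqcup_t C_t^j,$$

and let $S_j$ be the conjunction of $N_j$ and all concepts $\forall u.(\neg C_t^j \sqcup C_t^{j+1})$. For $j = 1,2,4,\dots$, the algorithm returns "unsatisfiable" if $N_j$ is rejected and "satisfiable" if $S_j$ is accepted.

In a model of the union, each element of type $t$ belongs to every $C_t^j$, so every $N_j$ is accepted. By filtration we may take a model with at most $2^m$ elements. In it, the decreasing extensions of the concepts $C_t^j$ stabilize within $4^m$ steps. Hence $S_j$ is accepted for $j \geq 4^m$.

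Conversely, let $J \models \mathcal{T}_h$ satisfy $S_j$, or satisfy $N_j$ with $j \geq 4^m$. We construct a model of the union. Let $Z_i$ be the set of pairs $(t,s)$ such that some element of $C_t^i$ in $J$ has hidden type $s$. These sets decrease and have at most $4^m$ members. In either case, $Z_i = Z_{i+1}$ for some $i \leq j$.

Take $Z_i$ as the domain. Put $(t,s)$ in the atomic concepts of $t \cup s$, noting that $t$ and $s$ agree on $\Gamma$. Let $R$ relate $(t,s)$ to $(t',s')$ if $t \to_R t'$ and $s \to_R s'$. The quantifier-free inclusions hold, as do all inclusions $\exists R.B \sqsubseteq A$ arising from definitions. Some pair belongs to $A_0$.

For the converse inclusions, let $(t,s) \in Z_i = Z_{i+1}$, and take $x$ in $C_t^{i+1}$ with hidden type $s$. For a visible definition with $A \in t$, the existential conjunct of $C_t^{i+1}$ supplies a suitable pair in $Z_i$. For a hidden definition with $A \in s$, take a witness $y$ for $x$ in $J$. A suitable visible type for $y$ comes from the conjunct for $\forall R$ if $R$ is public, and from the conjunct for $\forall u$ in $N_j$ otherwise. In both cases, a role private to one side imposes no condition on the types of the other.

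The algorithm is therefore correct, and it stops by $j = 4^m$. □

## 6. A Lower Bound on the Rank of Queries

We now show that the rank in Theorem 4 is optimal up to the constant in the top exponent, however many queries are allowed.

**Theorem 9.** *There is a fixed $\mathcal{K}_v$ such that, with $\Gamma = \emptyset$, each size-aware algorithm for all $\mathcal{ALCOIQ}$-inputs asks a query of rank $2^{2^{\Omega(n)}}$ for some hidden knowledge base of size at most $n$.*

*Proof.* Let

$$\mathcal{K}_v = \{(\forall S^-.\bot)(a),\ \ \top \sqsubseteq \exists S.\top \sqcap {\leq}1\,S^-.\top\},$$

which has only infinite models. Let $\mathcal{K}_h^1$ be a copy of $\mathcal{K}_v$ with fresh symbols, so that $\mathcal{K}_v \cup \mathcal{K}_h^1$ is satisfiable.

Let $\mathcal{K}_h^2$ use $p$ atomic concepts to give each element a *level* between $0$ and $2^p-1$, and let it state the following.

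- Level $0$ is a nominal.
- Each element below the last level has exactly two $R$-successors, both on the next level.
- Elements on the last level have no $R$-successors.
- Each element of positive level has exactly one $R$-predecessor.

With auxiliary concepts for the carries, this takes $O(p)$ symbols, so we can choose $p = \Omega(n)$. Every model is a complete binary tree with $N = 2^{2^p}-1$ elements. Hence $\mathcal{K}_v \cup \mathcal{K}_h^2$ is unsatisfiable.

A sentence of rank at most $N$ over the empty signature has the same truth value in all sets with at least $N$ elements. The two oracles agree on all such sentences, so some query must have larger rank. □

## 7. Related Work

The framework, and the method of proving impossibility through indistinguishable oracles, are due to Cuenca Grau et al. (2009) and CM. Bonatti, Ioffredo, Petrova, and Sauro (2020) apply import-by-query to compliance checking, assuming that no roles are shared with the oracle's ontology. Przybocki, Toledo, and Zohar (2025) characterize when decision procedures can be combined over disjoint signatures. We are not aware of earlier import-by-query algorithms that allow arbitrary reuse of shared roles or that handle nominals and private data on both sides.

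Corollary 1 says that $W_{k_m}(\mathcal{K}_v)$ is a Craig interpolant for all inconsistent hidden knowledge bases up to a given size at once. A uniform interpolant would serve all sizes, but it need not exist even in first-order logic. Lutz and Wolter (2011) study uniform interpolants of $\mathcal{ALC}$ TBoxes and their finite approximations. The concepts in Theorem 8 unfold a type automaton similar to theirs.

Description logics with nominals or role inclusions generally lack Craig interpolation (Artale, Jung, Mazzullo, Ozaki, & Wolter, 2023), and restoring it for hybrid logic leads to an undecidable language (ten Cate, 2005). Lemmas 3 and 4 avoid this obstacle because an oracle's query language need not be closed under negation or nesting. If undecidable oracles were acceptable, the bare existence statements in Theorem 1 would follow quickly from Craig's theorem, F1, and F2. The work lies in implementability and in the bounds.

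Several of our tools are classical. Interleaving searches for refutations and finite models goes back to McKinsey (1943). Forest-like models with additional roots appear in the tableau algorithm of Horrocks and Sattler (2005) and in the work of Rudolph and Glimm (2010). Separating rare from frequent types is familiar from two-variable logic (Grädel et al., 1997). Theorem 3 adapts these ideas so that a model can be read off a play of bounded length.

## 8. Conclusion

We have shown that import-by-query needs no restriction on how a hidden ontology is reused, provided that the oracle accepts suitable first-order queries. For $\mathcal{ALCHOI}$ and $\mathcal{ALCHOQ}$, the owner has to disclose nothing beyond the oracle's answers. With both inverse roles and counting, those answers alone are insufficient, but an upper bound on the size of the hidden ontology is enough for all of $\mathcal{ALCHOIQ}$.

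Several questions remain open. We have not determined the exact cost of answering our queries or their optimal length. We have also not treated shared transitive roles or role chains, which would be needed to cover all of OWL 2.

## Appendix A. Proof of Theorem 3

The *color* of a pair $\langle x,y\rangle$ of distinct elements records which atomic concepts contain $x$, which contain $y$, and which atomic roles contain each of $\langle x,x\rangle$, $\langle x,y\rangle$, $\langle y,x\rangle$, and $\langle y,y\rangle$. If $\langle x,y\rangle$ has color $c$, we write $\bar c$ for the color of $\langle y,x\rangle$. There are at most $\gamma = 2^{4m}$ colors. Set $b = 2^{5m}$ and $N = b^{\gamma+1}$. Then

$$m+\gamma < b \qquad\text{and}\qquad m+\gamma N \leq 2^{15m\cdot 2^{4m}} \leq f(m).$$

### A.1 Challenger's Strategy

For a position $(P,E)$ and a color $c$, let

$$T_c = \{y \mid \langle x,y\rangle \text{ has color } c \text{ in } P \text{ for some } x \in E\}, \qquad t_c = |T_c \cap E|.$$

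These sets and numbers can only grow during a play.

Challenger first picks all named elements. Then, while some color $c$ has $t_c < N$ and $T_c \not\subseteq E$, he picks an element of $T_c \setminus E$. Each such round increases $\sum_c \min(t_c,N)$, so he stops within $m+\gamma N \leq f(m)$ rounds. Builder survives all of them. Fix the final position $(P,E)$. Then $|E| \leq f(m)$, and

$$t_c < N \quad\text{implies}\quad T_c \subseteq E. \tag{1}$$

### A.2 Small and Large Colors

The open intervals $(b^i,b^{i+1})$ for $0 \leq i \leq \gamma$ are disjoint, so one of them contains none of the numbers $t_c$. Fix such an $i$. Call $c$ *small* if $t_c \leq b^i$ and *large* if $t_c \geq b^{i+1}$.

Let $Z$ consist of the named elements and the members of $T_c$ for all small $c$. By (1), $Z \subseteq E$ and

$$|Z| \leq m+\gamma b^i < b^{i+1}.$$

For each large $c$ we can therefore fix $x_c \in E$ and $y_c \in E \setminus Z$ such that $\langle x_c,y_c\rangle$ has color $c$.

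Call $y$ *critical for* $x$ if $y$ is a witness for $x$ of some definition $A \equiv {\geq}n\,R.B$ with $x$ outside $A$. For distinct elements, this depends only on the color of the pair.

For $x \in E$, let the *support* $s(x)$ consist of all elements critical for $x$, together with $n$ witnesses for each definition $A \equiv {\geq}n\,R.B$ with $x$ in $A$. All definitions hold at $x$, so $|s(x)| \leq d(\mathcal{K}) \leq m$.

**Lemma 5.** *If $x \in E \setminus Z$ and $\langle x,y\rangle$ has a small color, then $y \in Z$ and $x$ is not critical for $y$.*

*Proof.* Let $c$ be the color. Then $y \in T_c \subseteq Z \subseteq E$. Assume that $x$ is critical for $y$.

For each $x' \in T_{\bar c} \cap E$, some $y' \in E$ exists such that $\langle x',y'\rangle$ has color $c$. Then $y' \in T_c$ and $x'$ is critical for $y'$. Each $y' \in E$ has at most $m$ critical elements, so

$$t_{\bar c} \leq m\,t_c \leq m\,b^i < b^{i+1}.$$

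Thus $\bar c$ is small. Since $y \in E$, we get $x \in T_{\bar c} \subseteq Z$, a contradiction. □

### A.3 Constructing the Model

We build a structure $I$ whose elements we call *nodes*. Each node $u$ has an *origin* $h(u) \in E$, from which it inherits its atomic concepts and loops. It also has a set of *tasks*, contained in $s(h(u)) \setminus \{h(u)\}$.

We start with the substructure of $P$ on $E$, whose nodes are the *roots*. A root $u$ has origin $u$ and tasks $s(u) \setminus E$. We then process each task $y$ of each node $u$ once, breadth first. Let $c$ be the color of $\langle h(u),y\rangle$ in $P$.

1. If $c$ is large, create a child $v$ of $u$ with origin $y_c$ and tasks $s(y_c) \setminus \{x_c,y_c\}$, and give $\langle u,v\rangle$ color $c$. Call the root $x_c$ the *spare* of $v$. It has the same atomic concepts and loops as the parent $u$, and it is not a task of $v$.

2. If $c$ is small, then $y \in E$. Hence $u$ is not a root, and so $h(u) \in E \setminus Z$. If the root $y$ is not the parent of $u$, give $\langle u,y\rangle$ color $c$. Otherwise give $\langle u,z\rangle$ color $c$, where $z$ is the spare of $u$.

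No other edges are added. Each assigned color agrees with the atomic concepts and loops of both nodes. No two nodes are joined twice, because a spare is used only when the parent is a task, and it then differs from the parent and from every task.

Deleting $E$ leaves a forest in which each node has at most $m$ children. It remains to show that $I \models \mathcal{K}$.

The assertions of $\mathcal{K}^0$ hold because $I$ and $P$ agree on $E$. Its concept inclusions hold because each non-root node copies an unnamed element. Its role inclusions hold because all loops and all joined pairs are copied from $P$.

For the definitions, fix a node $u$. We map $s(h(u))$ into $I$ as follows.

- Each task goes to the node to which $u$ was joined when that task was processed.
- If $u$ is a root, the remaining elements lie in $E$ and go to themselves.
- If $u$ was created with color $c$, the remaining elements are among $y_c$ and $x_c$. They go to $u$ and to the parent of $u$, respectively.

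This map is injective. It preserves atomic concepts and the roles connecting an element with $h(u)$, so it maps witnesses exactly to witnesses.

Furthermore, no node outside its image is critical for $u$. Such a node can be related to $u$ by a role in only four ways.

- It is $u$ itself, and $h(u) \notin s(h(u))$.
- It is a root outside $s(u)$, and $u$ is a root.
- It is the parent of $u$, and $x_c \notin s(y_c)$.
- It was joined to the root $u$ in Case 2.

In the first three situations the claim holds because supports contain all critical elements. In the fourth it follows from Lemma 5, since being critical depends only on the color.

Now consider a definition $A \equiv {\geq}n\,R.B$. If $u$ is in $A$, then $s(h(u))$ contains $n$ witnesses for $h(u)$, and their images are $n$ witnesses for $u$. If $u$ is outside $A$, then each witness for $u$ is critical and hence the image of a witness for $h(u)$. There are fewer than $n$ of these. Thus the definition holds at $u$. □

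## Appendix B. Proof of Lemma 3

Let $q = q_m$, $r = 3^q$, and $D = m+1$. Replace the existential variables for the deleted elements in $\mathsf{Tree}_m$ by fresh constants, and call the result $\tau$.

For a model $M$ of $\tau$, define a relational structure $M^-$ on the same domain. Remove all role edges that touch a named element. For each constant $a$ and each role $R \in \Gamma$, add unary predicates recording $x = a$, $R(x,a)$, and $R(a,x)$. The graph $G$ of $M^-$ has degree at most $D$ and no cycle of length at most $2r+2$. The new predicates record all removed facts, so the sentences of rank at most $q$ true in $M^-$ determine those true in $M$.

The *profile* of $M$ gives the number of $r$-balls of each isomorphism type in $M^-$, capped at the threshold from F4. The finitely many possible profiles can be listed, and each is expressed by a first-order sentence $\pi$. By F4, $\tau \wedge \pi$ entails $\varphi$ or entails $\neg\varphi$, and a proof search finds such an entailment. It therefore suffices to decide, for each $\pi$, whether $\mathcal{K} \cup \{\tau \wedge \pi\}$ is satisfiable. By F2, it is enough to express $\tau \wedge \pi$ in $C^2$ with fresh unary predicates.

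Adjacency in $G$ is given by a quantifier-free formula in two variables, so the degree bound is expressible. It remains to handle short cycles and the profile.

A walk is *reduced* if it never returns directly to the vertex it has just left. Mark each vertex with one of $(D+1)^{2r+2}$ fresh predicates. Call the marking *good* if distinct reduced walks of length at most $r+1$ from a common vertex always end at vertices with different marks.

A graph of degree at most $D$ has a good marking if and only if it has no cycle of length at most $2r+2$. Indeed, such a cycle yields two of these walks with the same end. If there is no such cycle, the walks end at distinct vertices within distance $2r+2$ of each other, and a greedy coloring gives all such pairs different marks.

In $C^2$ we can state that the neighbors of each vertex have different marks. Under this condition, a walk is determined by its start and its sequence of marks. It is reduced exactly when no mark is repeated two steps later.

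Let the *trace* of a walk list the atomic facts of $M^-$ about its successive vertices and edges, together with the marks. For each trace, "a walk with this trace starts at $x$" is expressible with two variables, by alternating them along the walk. Goodness is a universally quantified Boolean combination of finitely many such formulas.

Finally, under a good marking, the $r$-ball of $x$ is a tree. Its isomorphism type is determined by the traces of the reduced walks of length at most $r$ from $x$. Each ball type is thus defined by a two-variable formula, and counting quantifiers express $\pi$. □

## References

Artale, A., Jung, J. C., Mazzullo, A., Ozaki, A., & Wolter, F. (2023). Living without Beth and Craig: Definitions and interpolants in description and modal logics with nominals and role inclusions. *ACM Transactions on Computational Logic, 24*(4).

Bonatti, P. A., Ioffredo, L., Petrova, I. M., & Sauro, L. (2020). Fast compliance checking with general vocabularies. arXiv:2001.06322.

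Craig, W. (1957). Three uses of the Herbrand–Gentzen theorem in relating model theory and proof theory. *Journal of Symbolic Logic, 22*(3).

Cuenca Grau, B., & Motik, B. (2012). Reasoning over ontologies with hidden content: The import-by-query approach. *Journal of Artificial Intelligence Research, 45*, 197–255. arXiv:1401.5853.

Cuenca Grau, B., Motik, B., & Kazakov, Y. (2009). Import-by-query: Ontology reasoning under access limitations. In *Proc. IJCAI*, 727–732.

Ebbinghaus, H.-D., & Flum, J. (1995). *Finite Model Theory*. Springer.

Grädel, E., Otto, M., & Rosen, E. (1997). Two-variable logic with counting is decidable. In *Proc. LICS*.

Horrocks, I., & Sattler, U. (2005). A tableaux decision procedure for $\mathcal{SHOIQ}$. In *Proc. IJCAI*.

Lutz, C., & Wolter, F. (2011). Foundations for uniform interpolation and forgetting in expressive description logics. In *Proc. IJCAI*. arXiv:1104.2825.

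McKinsey, J. C. C. (1943). The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic, 8*(3).

Przybocki, B., Toledo, G. V., & Zohar, Y. (2025). Characterizing sets of theories that can be disjointly combined. arXiv:2511.17374.

Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society, 141*.

Rudolph, S., & Glimm, B. (2010). Nominals, inverses, counting, and conjunctive queries or: Why infinity is your friend! *Journal of Artificial Intelligence Research, 39*.

Svenonius, L. (1965). On the denumerable models of theories with extra predicates. In *The Theory of Models*. North-Holland.

ten Cate, B. (2005). Interpolation for extended modal languages. *Journal of Symbolic Logic, 70*(1).

Vaught, R. (1973). Descriptive set theory in $L_{\omega_1\omega}$. In *Cambridge Summer School in Mathematical Logic*. Springer.
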